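# Signed Angle Rigid Graphs in the Plane: A Short Proof of the Laman Characterization for Non-Collinear Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed angle rigidity asks when the oriented angles between adjacent edges fix the shape of a network in the plane. Huang and Jing showed that it is equivalent to bearing rigidity and that the minimally rigid graphs are the Laman graphs. Their proof draws on several earlier rigidity theories and leaves its combinatorial core to Laman's theorem. This paper gives a short proof that assumes no result from rigidity theory. The main step is a linear algebra argument, valid at almost every configuration, showing that a minimal dependent set of bearing constraints on $m$ vertices has exactly $2m-2$ edges. It needs no inductive construction, tree decomposition, or matroid union. The equivalence with bearing rigidity is proved for all configurations of distinct points. The Laman characterization is proved for infinitesimal, local, and global rigidity, where a graph is called rigid if it has a non-collinear rigid realization. This proviso is automatic in the infinitesimal case and necessary in the other two. We also recover the minimal sets of angle constraints of an infinitesimally rigid Laman framework.

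**Index Terms:** Graph rigidity theory, signed angles, bearings, Laman graphs.

## I. Introduction

Network localization and formation control both rely on local measurements to fix a global shape. Rigidity theory identifies the sensing graphs for which this is possible, and versions of it exist for bearings [1], unsigned angles [2], signed angles [3], and angles between edge slopes [4]. Angles are attractive because they can be measured without a common reference direction.

In [5], Huang and Jing considered all signed angles between adjacent edges of a framework. Their main theorem states that a graph is minimally rigid, for signed angles or bearings and in the infinitesimal, local, or global sense, exactly when it is a Laman graph. Later work treats unsigned angles [6] and directed sensing in higher dimensions [7]. The proof in [5] passes from signed to unsigned angles, which requires avoiding collinear triples, and from there to bearings through [2]. It then invokes the bearing theory of [1] and the graphical results of [8], [9]. The combinatorial difficulty in those results is the theorem of Pollaczek-Geiringer [10] and Laman [11].

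A self-contained proof must therefore contain a proof of that theorem. The survey [12, Section 3.1] presents the two standard ones. The first is Henneberg induction, which needs a combinatorial lemma to reduce a vertex of degree three and a geometric lemma to restore it. The second, due to Lovász and Yemini [13] and Whiteley [14], doubles an edge and uses Nash-Williams' theorem with a generic representation of a matroid union. Tay [15] uses decompositions into three trees, and Streinu and Theran [16] use generic direction networks. Heaton and Winter [17] recently gave an algebraic proof of the geometric Henneberg step. In contrast, the argument below never reduces or decomposes a Laman graph. It uses the Laman inequality once, in its last step.

The contributions are as follows. (i) We prove directly that a minimal dependent edge set at a generic configuration is rigid; see Lemma 3. This fact is usually deduced from Laman's theorem, and here it replaces that theorem. (ii) We derive the equivalences and the Laman characterization of [5, Theorems 1–6] with no outside input; see Theorems 1–3. For the local and global properties of graphs, the witnessing configuration must be non-collinear, since the characterization is otherwise false; see Remark 3. (iii) We recover the description in [5, Theorems 7 and 8] of the minimal angle index sets of an infinitesimally rigid Laman framework; see Theorem 4.

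Several ingredients are borrowed. That equal signed angles force all edges of a connected graph to turn equally is [5, Lemma 3], and [7] argues similarly with angular velocities. Parallel redrawings are classical [14], and their linearity is also the basis of [1]. The rank perturbation in Lemma 3 is a standard device for spaces of matrices of bounded rank, going back to Flanders [18]. Transferring a generic stress to a second realization is in the spirit of Connelly [19]. The step that we have not found in the literature is to combine the perturbation with the skew-symmetry of the determinant and so obtain Laman's count.

Section II fixes the definitions. Section III proves the main theorem, Section IV treats angle index sets, and Section V concludes. Two elementary proofs are placed in the Appendix.

*Notations:* We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. Ranks and dimensions are over $\mathbb R$, and angles lie in $\mathbb R/2\pi\mathbb Z$. The determinant of $a,b\in\mathbb C$ is $a\times b=\operatorname{Im}(\bar ab)$, and $\mathbf 1$ is the all-ones vector. The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, with $\mathcal V=\{1,\dots,n\}$ and $n\ge3$, and $\mathcal K$ is the complete graph on $\mathcal V$. The endpoints of an edge set $F$ form the set $\mathcal V(F)$. For $x\in\mathbb C^n$ and a pair $e=\{j,k\}$ with $j<k$, put $x_e=x_k-x_j$.

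## II. Preliminaries

This section recalls the definitions of [5] and expresses both kinds of constraints through the turning of edges.

### A. Rigidity of Frameworks and Graphs

A *configuration* is a vector $p\in\mathbb C^n$ with distinct entries, and $(\mathcal G,p)$ is a *framework*. Both are *non-degenerate* if the points $p_j$ are not all on one line.

*Definition 1:* Let $r_{\mathcal G}$ be a smooth function listing the constraints on $\mathcal G$. The framework $(\mathcal G,p)$ is *globally rigid* if
$$r_{\mathcal G}(q)=r_{\mathcal G}(p)\ \Longrightarrow\ r_{\mathcal K}(q)=r_{\mathcal K}(p)$$
for all configurations $q$. It is *rigid* if this holds for all $q$ near $p$. It is *infinitesimally rigid* if the derivative of $r_{\mathcal G}$ at $p$ annihilates only the trivial motions, which are specified below.

*Definition 2:* A graph has one of these properties if some non-degenerate framework on it does. It has the property *minimally* if, in addition, no spanning subgraph with fewer edges has it.

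*Definition 3:* $\mathcal G$ is a *Laman graph* if $|\mathcal E|=2n-3$ and $|F|\le2|\mathcal V(F)|-3$ for every nonempty $F\subseteq\mathcal E$.

### B. Bearing Rigidity and Signed Angle Rigidity

The function $B_{\mathcal G}(q)$ lists the bearings $b_e(q)=q_e/|q_e|$ for $e\in\mathcal E$. The function $S_{\mathcal G}(q)$ lists the signed angles
$$\alpha_{ijk}(q)=\arg\frac{q_k-q_j}{q_i-q_j},\qquad (i,j,k)\in\mathcal T_{\mathcal G},$$
where $\mathcal T_{\mathcal G}$ consists of the triples with $\{j,i\},\{j,k\}\in\mathcal E$ and $i<k$. Their derivatives at $p$ are $R_B$ and $R_S$. The respective spaces of trivial motions are
$$\mathcal M_B=\{sp+\xi\mathbf 1: s\in\mathbb R,\ \xi\in\mathbb C\},\qquad \mathcal M_S=\mathcal M_B\oplus\mathbb R\,\mathrm ip,$$
of dimensions $3$ and $4$. We abbreviate rigidity, global rigidity, and infinitesimal rigidity as BR, GBR, and IBR for bearings, and as SAR, GSAR, and ISAR for signed angles. These are the *six properties*.

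Fix $p$. For any pair $e$, the angle through which $e$ turns and its derivative at $p$ are
$$\theta_e(q)=\arg(q_e/p_e),\qquad \varphi_e(v)=\operatorname{Im}(v_e/p_e).$$
Neither depends on the orientation of $e$, and
$$b_e(q)=\exp(\mathrm i\theta_e(q))\,b_e(p),\qquad \alpha_{ijk}(q)-\alpha_{ijk}(p)=\theta_{jk}(q)-\theta_{ji}(q).\tag{1}$$

*Lemma 1:* Let $\mathcal G$ be connected.

(i) $B_{\mathcal G}(q)=B_{\mathcal G}(p)$ if and only if $\theta_e(q)$ vanishes on $\mathcal E$, and $R_Bv=0$ if and only if $\varphi_e(v)$ vanishes on $\mathcal E$.

(ii) $S_{\mathcal G}(q)=S_{\mathcal G}(p)$ if and only if $\theta_e(q)$ is constant on $\mathcal E$, and $R_Sv=0$ if and only if $\varphi_e(v)$ is constant on $\mathcal E$.

*Proof:* Use (1) and its derivative. For (ii), note that any two edges are joined by a chain of edges in which consecutive ones share a vertex. ∎

Connectivity costs nothing, by the next lemma.

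*Lemma 2:* A framework on a disconnected graph has none of the six properties.

*Proof:* See Appendix A. ∎

## III. Graphs for Signed Angle Rigidity

We first reduce the six properties of a non-degenerate framework to one rank condition. We then determine the graphs that can satisfy it.

### A. Equivalence of Signed Angles and Bearings

*Theorem 1:* For every framework $(\mathcal G,p)$, degenerate or not,
$$\text{ISAR}\iff\text{IBR},\qquad \text{SAR}\iff\text{BR},\qquad \text{GSAR}\iff\text{GBR}.$$

*Proof:* By Lemma 2, we may assume that $\mathcal G$ is connected. Since $\varphi_e(\mathrm ip)=1$ for all $e$, Lemma 1 gives $\operatorname{Null}R_S=\operatorname{Null}R_B\oplus\mathbb R\,\mathrm ip$. This proves the first equivalence.

Fix $f\in\mathcal E$, and let $\tilde q=\exp(-\mathrm i\theta_f(q))\,q$, so that $\theta_e(\tilde q)=\theta_e(q)-\theta_f(q)$. By Lemma 1, for both $\mathcal H=\mathcal G$ and $\mathcal H=\mathcal K$,
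$$S_{\mathcal H}(q)=S_{\mathcal H}(p)\iff B_{\mathcal H}(\tilde q)=B_{\mathcal H}(p).\tag{2}$$
Hence GBR implies GSAR. Since $\tilde q\to p$ as $q\to p$, BR also implies SAR. Conversely, if $B_{\mathcal G}(q)=B_{\mathcal G}(p)$, then $\tilde q=q$, and (2) gives the two reverse implications. ∎

### B. Determination of the Shape

We say that signed angles *determine the shape* of $(\mathcal G,p)$ if every configuration $q$ with $S_{\mathcal G}(q)=S_{\mathcal G}(p)$ has the form $ap+\xi\mathbf 1$ with $a,\xi\in\mathbb C$ and $a\ne0$.

*Theorem 2:* For a framework $(\mathcal G,p)$, the following are equivalent:

(i) it is ISAR;

(ii) signed angles determine its shape;

(iii) it is non-degenerate and GSAR;

(iv) it is non-degenerate and SAR.

*Proof:* See Appendix B. ∎

By Theorems 1 and 2, the six properties coincide on non-degenerate frameworks. It remains to decide which graphs have an IBR framework.

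### C. Laman Graphs

For an edge set $F$ of $\mathcal K$ and any $x\in\mathbb C^n$, define the real $|F|\times2n$ matrix $A_F(x)$ by
$$A_F(x)\,v=(x_e\times v_e)_{e\in F}.$$
It is linear in $x$, and the skew-symmetry of the determinant gives
$$A_F(x)\,v=-A_F(v)\,x.\tag{3}$$
For a configuration $p$, we have $p_e\times v_e=|p_e|^2\varphi_e(v)$. Thus $\operatorname{Null}A_{\mathcal E}(p)=\operatorname{Null}R_B$, and $(\mathcal G,p)$ is IBR exactly when $\operatorname{rank}A_{\mathcal E}(p)=2n-3$.

For nonempty $F$, the matrix $A_F(p)$ involves only the coordinates in $\mathcal V(F)$. It annihilates $\mathcal M_B$, whose restriction to $\mathcal V(F)$ has dimension $3$. Hence
$$\operatorname{rank}A_F(p)\le2|\mathcal V(F)|-3,\tag{4}$$
with equality if every null vector agrees on $\mathcal V(F)$ with an element of $\mathcal M_B$.

Call a configuration $p$ *regular* if $\operatorname{rank}A_F(p)\ge\operatorname{rank}A_F(x)$ for all $F$ and all $x\in\mathbb C^n$. Almost every $p$ is regular: it suffices that, for each of the finitely many $F$, one largest minor of $A_F$ that is not identically zero be nonzero at $p$.

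The next lemma is the heart of the proof.

*Lemma 3:* Let $p$ be regular, and let $C$ be an inclusion-minimal edge set for which the rows of $A_C(p)$ are linearly dependent. Then $|C|=2|\mathcal V(C)|-2$.

*Proof:* Write $A=A_C$. By minimality, $A(p)$ has rank $r=|C|-1$, and its left null space is spanned by a vector $\omega$ with no zero entry. Minimality also makes $(\mathcal V(C),C)$ connected, because rows from different components use different columns. Let $A(p)v=0$. Then $v_e=s_ep_e$ with $s_e\in\mathbb R$ for each $e\in C$, so $A(v)=\operatorname{diag}(s_e)A(p)$.

We claim that $A(x)v$ lies in the range of $A(p)$ for every $x\in\mathbb C^n$. Suppose that it does not, and choose a basis $A(p)y_1,\dots,A(p)y_r$ of that range. The vectors
$$A(p+tx)y_1,\ \dots,\ A(p+tx)y_r,\ A(x)v$$
are independent at $t=0$, and hence for small real $t$. For $t\neq0$ they all lie in the range of $A(p+tx)$, since $A(p+tx)v=tA(x)v$. So $A(p+tx)$ has rank greater than $r$, contrary to regularity.

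By the claim and (3), for every $x$,
$$0=\omega^\top A(x)v=-\omega^\top A(v)x=-\omega^\top\operatorname{diag}(s_e)A(p)\,x.$$
Thus $(s_e\omega_e)_{e\in C}$ is a left null vector of $A(p)$, and so is a multiple of $\omega$. Since no $\omega_e$ vanishes, all $s_e$ equal one number $s$. By connectivity, $v-sp$ is constant on $\mathcal V(C)$. Equality therefore holds in (4), that is, $|C|-1=2|\mathcal V(C)|-3$. ∎

We can now prove the main theorem.

*Theorem 3:* For a graph $\mathcal G$, the following are equivalent:

(i) $\mathcal G$ has a spanning Laman subgraph;

(ii) for almost every $p$, the framework $(\mathcal G,p)$ has all six properties and signed angles determine its shape;

(iii) some non-degenerate framework $(\mathcal G,p)$ has at least one of the six properties.

Consequently, in the sense of Definition 2, $\mathcal G$ is minimally SAR (ISAR, GSAR, BR, IBR, GBR) if and only if it is a Laman graph.

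*Proof:* (i) ⇒ (ii). Let $(\mathcal V,L)$ be a spanning Laman subgraph, and let $p$ be regular. If the rows of $A_L(p)$ were dependent, Lemma 3 would give $C\subseteq L$ with $|C|=2|\mathcal V(C)|-2$, violating Definition 3. So these $2n-3$ rows are independent, and $(\mathcal G,p)$ is IBR. Theorems 1 and 2 give the rest.

(ii) ⇒ (iii). Almost every configuration is non-degenerate.

(iii) ⇒ (i). By Theorems 1 and 2, $A_{\mathcal E}(p)$ has rank $2n-3$. Let $L\subseteq\mathcal E$ index a basis of its rows. By (4), every nonempty $F\subseteq L$ satisfies $|F|=\operatorname{rank}A_F(p)\le2|\mathcal V(F)|-3$. So $(\mathcal V,L)$ is a Laman graph.

Each of the six properties of a graph is thus equivalent to (i). All Laman graphs on $\mathcal V$ have $2n-3$ edges, so they are exactly the minimal graphs satisfying (i). ∎

*Remark 1:* By Theorems 1 and 2, an ISAR or IBR framework is automatically non-degenerate. For these two properties, Theorem 3 therefore needs no restriction on the configuration.

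*Remark 2:* Since $p_e\times\mathrm iv_e$ is the inner product of $p_e$ and $v_e$, the matrix $A_F(p)$ becomes the distance rigidity matrix after a quarter turn of the velocities. Thus Lemma 3 and (4) also prove the theorem of [10], [11] on generic infinitesimal distance rigidity.

*Remark 3:* Definition 10 of [5] does not exclude collinear configurations, but they must be excluded for SAR, GSAR, BR, and GBR. Take the path with edges $\{1,2\},\{2,3\}$ and $p=(0,1,2)$. Its only angle is $\pi$, which forces the three points onto a line in the same order. So it has all four properties, although it contains no Laman graph. With $p=(1,0,2)$, the same path is SAR but not GSAR, because exchanging $p_1$ and $p_3$ preserves $\alpha_{123}$ and changes $\alpha_{213}$. Hence [5, Corollary 2] also needs non-degeneracy.

## IV. Angle Index Sets for Signed Angle Rigidity

The same description by turning angles shows which signed angles have to be measured. Following [5], a subset $\mathcal T\subseteq\mathcal T_{\mathcal G}$ is a *global angle index set* (GAIS) for $(\mathcal G,p)$ if every configuration that agrees with $p$ on the angles in $\mathcal T$ agrees with it on all of $\mathcal T_{\mathcal G}$. It is a *regular angle index set* (RAIS) if its rows span the row space of $R_S$. Either kind is *minimal* if it has the least possible size.

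The *angle index graph* of $\mathcal T$ has vertex set $\mathcal E$ and one edge joining $\{j,i\}$ to $\{j,k\}$ for each $(i,j,k)\in\mathcal T$. The set $\mathcal T$ is *angle connected* if this graph is connected.

*Theorem 4:* Let $(\mathcal G,p)$ be ISAR, with $\mathcal G$ a Laman graph. Then $\mathcal T$ is a GAIS if and only if it is an RAIS, and this holds if and only if it is angle connected. In particular, the minimal GAISs and the minimal RAISs are exactly the angle connected sets of size $2n-4$.

*Proof:* By (1), $q$ preserves the angles in $\mathcal T$ exactly when $\theta_e(q)$ is constant on each component of the angle index graph. The rows of $\mathcal T$ annihilate $v$ exactly when the same holds for $\varphi_e(v)$. If there is only one component, Lemma 1 shows that $\mathcal T$ is a GAIS and an RAIS.

Otherwise, let $\chi\in\mathbb R^{\mathcal E}$ be the indicator vector of one component. The framework is IBR and $|\mathcal E|=2n-3$, so the functionals $\varphi_e$, $e\in\mathcal E$, are independent. Hence some $v$ has $(\varphi_e(v))_e=\chi$. By the implicit function theorem, for small $\varepsilon>0$ some configuration $q$ has $(\theta_e(q))_e=\varepsilon\chi$. These satisfy the constraints in $\mathcal T$. Since $\chi$ is not constant, Lemma 1 shows that neither satisfies all the constraints in $\mathcal T_{\mathcal G}$. So $\mathcal T$ is neither an RAIS nor a GAIS.

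Finally, $\mathcal T_{\mathcal G}$ is angle connected because $\mathcal G$ is connected. Its smallest angle connected subsets correspond to spanning trees on $2n-3$ vertices, which have $2n-4$ edges. ∎

## V. Conclusion

We gave a self-contained proof that Laman graphs characterize minimal signed angle and bearing rigidity for non-degenerate frameworks in the plane. Signed angles differ from bearings by one common rotation. At a regular configuration, a parallel redrawing of a minimal dependent edge set must stretch all its edges equally, and this yields Laman's count. The argument uses the planar determinant and makes no claim in higher dimensions. The localization and formation control results of [5] are not reproved here.

## Appendix: Proofs of Lemma 2 and Theorem 2

### A. Proof of Lemma 2

Let $U$ be the vertex set of a component. Choose a pair $g$ with exactly one end in $U$, and choose $\xi\in\mathbb C\setminus\mathbb Rp_g$. Let $v$ equal $\xi$ on $U$ and $0$ elsewhere, and put $q=p+tv$ for small $t\ne0$. Since $v_e=0$ on $\mathcal E$, the configuration $q$ preserves $B_{\mathcal G}$ and $S_{\mathcal G}$, and $R_Bv=0$, $R_Sv=0$.

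As $n\ge3$, some pair $f$ has both ends or neither end in $U$. Then $\theta_f(q)$ and $\varphi_f(v)$ vanish, while $\theta_g(q)$ and $\varphi_g(v)$ do not. By Lemma 1 applied to $\mathcal K$, the configuration $q$ preserves neither $B_{\mathcal K}$ nor $S_{\mathcal K}$. Also $v\notin\mathcal M_S$, because $\varphi_e$ takes the same value on all pairs for a motion in $\mathcal M_S$. ∎

### B. Proof of Theorem 2

(i) ⇒ (ii). The graph is connected by Lemma 2, and the framework is IBR by Theorem 1. If $S_{\mathcal G}(q)=S_{\mathcal G}(p)$, then (2) shows that $\tilde q_e/p_e$ is real for all $e\in\mathcal E$. Hence $\tilde q\in\operatorname{Null}R_B=\mathcal M_B$, so $q=ap+\xi\mathbf 1$. Here $a\ne0$ because $q$ has distinct entries.

(ii) ⇒ (iii). The maps $z\mapsto az+\xi$ with $a\ne0$ preserve all signed angles, so the framework is GSAR. If $p$ were collinear, sliding $p_1$ slightly along the line would preserve all signed angles. No such map produces this change, since one that fixes $p_2$ and $p_3$ is the identity.

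(iii) ⇒ (iv) is immediate.

(iv) ⇒ (i). By Theorem 1, the framework is BR, and it suffices to prove that it is IBR. Let $R_Bv=0$. For small real $t$, we have $(p+tv)_e/p_e=1+tv_e/p_e>0$ on $\mathcal E$, so $p+tv$ preserves $B_{\mathcal G}$. By BR it preserves $B_{\mathcal K}$. Hence $v_e\in\mathbb Rp_e$ for every pair $e$.

Subtracting an element of $\mathcal M_B$, we may assume that $v_1=v_2=0$. If $p_k$ is off the line through $p_1$ and $p_2$, then $v_k$ is a real multiple of both $p_k-p_1$ and $p_k-p_2$, so $v_k=0$. Such a $k$ exists by non-degeneracy. For any remaining point $p_l$ on that line, the same argument with $p_1$ and $p_k$ gives $v_l=0$. Thus $\operatorname{Null}R_B=\mathcal M_B$. ∎
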